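# Pooling Heterogeneous Industries under Weak Factors: Minimax Rates for Hierarchical Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A panel of $L$ industries, each observed for about $N$ countries and $T$ periods, might be expected to reveal the average slope at the rate $\sqrt{LNT}$. This paper determines how much of that precision is available when slopes differ across industries and each industry has an unknown but bounded number of possibly weak factors. We assume $N\asymp T$, $L\le T$ and strictly exogenous regressors of high rank. The errors are independent, and within an industry they are a common unknown Lipschitz transform of Gaussian variables. Suppose that every industry-specific factor present has at least $\lambda$ times the strength at which principal components begin to detect it. Up to powers of $\log L$, the minimax root mean squared error is then

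$$(NT)^{-1/2}\,L^{-\frac2\pi\arctan(\lambda\wedge1)}.$$

Its exact order is $(LNT)^{-1/2}$ for $\lambda>1$ and $(NT)^{-1/2}/\log L$ for $\lambda=0$. Global factors may be arbitrarily weak without changing these rates, provided that the specific factors of different industries do not overlap too much. If all factors have strength at least $\lambda>1$ and $L/T\to0$, our estimator is asymptotically normal and correctly centred.

## 1 Introduction

Evidence on productivity convergence now comes largely from industry-level data (Rodrik, 2013). Such data allow technologies to differ across industries, and they supply many more observations than aggregate data. A researcher would like to use both advantages, by giving each industry its own coefficients and then averaging them into a precise figure for manufacturing as a whole.

Feng, Gao and Peng (2021) provide a framework for this task, with global and industry-specific factors. They ask whether the slope can be estimated at the square root of the total sample size. They also identify the obstacle: sampling errors average out across industries, but biases need not. They obtain the full rate for a common slope and pervasive factors, under restrictions on the dimensions and on the conditional moments of the factors. Three questions remain.

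The first concerns heterogeneity. For unequal slopes, Feng, Gao and Peng (2021) suggest estimating each industry separately, and they give no rate for the average. Kapetanios, Serlenga and Shin (2021) and Feng, Gao, Liu and Peng (2024) develop estimation theory for heterogeneous three-dimensional panels, again with pervasive factors.

The second concerns weak factors. Principal components begin to detect a factor when its singular value exceeds $\sigma(NT)^{1/4}$, where $\sigma^2$ is the error variance (Baik, Ben Arous and Péché, 2005; Benaych-Georges and Nadakuditi, 2012). For one panel with $N\asymp T$, Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) attain the rate $\sqrt{NT}$ at any factor strength. Their bounds permit a bias as large as the standard error, so they guarantee no gain from averaging $L$ industries.

The third concerns the hierarchy. It is not known whether weak global factors and weak industry-specific factors are equally harmful.

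We answer these questions under the assumptions summarized in the abstract and stated in Section 2.1. Our contributions are four-fold.

1. We find the minimax rate for the average slope, up to logarithms, at every factor strength. Averaging reduces the error by $L^{-(2/\pi)\arctan\lambda}$ for $0<\lambda\le1$. The full rate is attainable for $\lambda>1$ and unattainable for $\lambda<1$.
2. With no strength condition, the best possible gain from $L$ industries is of exact order $\log L$.
3. Under a mild overlap condition, only the strength of the industry-specific factors matters.
4. We give an estimator that adapts to unknown $\lambda$ up to logarithms, and normal inference when all factors exceed the threshold and $L/T\to0$.

Relative to Feng, Gao and Peng (2021), we ask much less of the factors and more of the errors, and we work with $N\asymp T$.

Several tools are borrowed. The lower bound combines convex duality with complex analysis, following Polyanskiy and Wu (2019). It descends from the moment matching of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Onatski, Moreira and Hallin (2013) showed that the bulk of the spectrum carries information on factors below the threshold. The spectral measures that describe our bias are of the kind studied by Noiry (2019). Our preliminary estimator adapts Moon and Weidner (2018) and Armstrong, Weidner and Zeleneev (2022). To our knowledge, the rates, the spectral correction that attains them and the treatment of weak global factors are new.

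Section 2 presents the model, the estimator and the results. Section 3 concludes. All proofs are in the Appendix.

We use the following notation. For a matrix $B$, the Frobenius, spectral and nuclear norms are $\|B\|$, $\|B\|_2$ and $\|B\|_*$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. For a subspace $\mathcal F$, $P_{\mathcal F}$ is the orthogonal projection and $M_{\mathcal F}=I-P_{\mathcal F}$. For an odd function $f$, the matrix $f(B)$ is obtained by applying $f$ to the singular values of $B$.

## 2 The Methodology

Section 2.1 sets up the model and Section 2.2 states the optimal rates. Section 2.3 constructs the estimator, and Section 2.4 treats adaptation and inference.

### 2.1 The Setup

For industries $i\le L$, countries $j\le N_i$ and periods $t\le T$, let

$$y_{ijt}=x_{ijt}^\top\beta_i+\gamma_{ij}^{G\top}f_t^G+\gamma_{ij}^{S\top}f_{it}^S+\varepsilon_{ijt}.$$

In terms of $N_i\times T$ matrices,

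$$Y_i=\beta_i\cdot X_i+\Theta_i+\mathcal E_i,\qquad \Theta_i=\Gamma_i^GF^{G\top}+\Gamma_i^SF_i^{S\top},\tag{2.1}$$

where $b\cdot X_i=\sum_{k=1}^db_kX_{ik}$. Regressors, slopes, factors and loadings are treated as fixed, so they may be related in any way. The target is $\bar\beta=L^{-1}\sum_i\beta_i$.

Write $n_i=\sqrt{N_iT}$ and $a_i=\sqrt{N_i/T}$. Fix integers $r\ge1$ and $0\le g\le r$ and a constant $K\ge10d$.

**Assumption 1.**

1. $K^{-1}\le N_i/T\le K$ and $2\le L\le T$.
2. $\|X_{ik}\|\le Kn_i$, and $\|b\cdot X_i\|_*\ge K^{-1}n_i^{3/2}\|b\|$ for all $b\in\mathbb R^d$.
3. $\varepsilon_{ijt}=\sigma_i\phi_i(e_{ijt})$, where the $e_{ijt}$ are i.i.d. $N(0,1)$ and $K^{-1}\le\sigma_i\le K$. Each $\phi_i$ is $K$-Lipschitz, and $\phi_i(e_{ijt})$ has mean zero and variance one.

Assumption 1.2 requires idiosyncratic variation in the regressors, which may also contain pervasive factors. In Assumption 1.3, both $\sigma_i$ and $\phi_i$ are unknown. Gaussian, uniform and many skewed laws are covered.

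**Assumption 2.** Each $\Theta_i$ has rank at most $r$. There is a subspace $\mathcal F^G\subset\mathbb R^T$ of dimension at most $g$ such that:

1. Every nonzero singular value of $\Theta_iM_{\mathcal F^G}$ is at least $\lambda\sigma_i(N_iT)^{1/4}$.
2. If $g\ge1$, then $\|\sum_iP_i\|_2\le K\sqrt L$, where $P_i$ projects onto the row space of $\Theta_iM_{\mathcal F^G}$.

The unknown space $\mathcal F^G$ is spanned by the global factors, whose loadings are unrestricted. The number of specific factors is unknown and may be zero in any industry. Pervasive factors have $\lambda$ of order $\sqrt T$, so a fixed $\lambda$ is a much weaker requirement.

Assumption 2.2 limits the overlap between industries. Mutually orthogonal specific factors would give $\|\sum_iP_i\|_2\le1$. If $g=0$, the strength condition applies to all of $\Theta_i$ and the overlap is unrestricted.

### 2.2 On the Optimal Rate

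Define

$$\mathcal R(\lambda)=\inf_{\widehat\beta}\,\sup\,\{\mathbb E\|\widehat\beta-\bar\beta\|^2\}^{1/2},\qquad \alpha(\lambda)=\frac2\pi\arctan(\lambda\wedge1).$$

The supremum is over all regressors and parameters satisfying Assumptions 1 and 2. Throughout, $c,C>0$ and $T_0$ depend only on $(d,r,K)$, and also on $\lambda$ when $\lambda>1$. The constant $C_0$ is absolute.

**Theorem 2.1.** *Let Assumptions 1 and 2 hold and let $T\ge T_0$.*

*(1) If $\lambda=0$, then*
$$\frac{c}{T\log L}\le\mathcal R(0)\le\frac{C}{T\log L}.$$

*(2) If $0<\lambda\le1$, then*
$$\frac c{\log L}\cdot\frac{L^{-\alpha(\lambda)}}T\le\mathcal R(\lambda)\le C(\log L)^{C_0}\frac{L^{-\alpha(\lambda)}}T.$$

*(3) If $\lambda>1$, then*
$$\frac c{T\sqrt L}\le\mathcal R(\lambda)\le\frac C{T\sqrt L}.$$

*The estimator of Section 2.3 attains the upper bounds. The lower bounds hold for every fixed admissible design with $\|X_{i1}\|_2\le K\sqrt{n_i}$ for all $i$. They hold even with $N(0,1)$ errors, no global factor, at most one factor per industry and $\|\beta_i\|\le1/n_i$.*

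Since $T\asymp\sqrt{N_iT}$, the factor $1/T$ is the error for one industry, and the rest is the gain from pooling. For example, $\lambda=1/\sqrt3$ gives $L^{-1/3}$ and $\lambda=\sqrt2-1$ gives $L^{-1/4}$. Factors that principal components cannot detect in any industry can therefore be corrected for on average, at a polynomial rate. The last sentence of the theorem shows that the loss already occurs when slopes differ by no more than the order of one industry's standard error.

### 2.3 On the Estimator

The estimator transforms the singular values of the residuals. To describe the effect of a transformation $f$, define for $w\ge0$ the probability measure

$$\nu_w(d\xi)=\frac{\sqrt{(4-\xi^2)_+}}{2\pi(1-w\xi+w^2)}\,d\xi+(1-w^{-2})_+\,\delta_{w+1/w}(d\xi),$$

where the point mass is present only if $w>1$. With $y(\xi)=(\xi+a_i+a_i^{-1})^{1/2}$, put

$$q_f(w)=\int\frac{f(y(\xi))}{y(\xi)}\,\nu_w(d\xi),\qquad Q_f(\theta)=\theta\,q_f(\theta^2).\tag{2.2}$$

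Lemma A.3 shows that a factor of strength $\theta$ leaves a bias proportional to $Q_f(\theta)$, while the response to the slope is $q_f(0)$. We therefore want $q_f(0)=1$ and $Q_f$ small on $[\lambda,\infty)$.

We obtain such an $f$ by inverting (2.2). Let $0<\eta\le1/2$. Let $p$ be bounded and holomorphic on $|w|<1+4\eta$ and real on the real axis, with $p(0)=1$. Define

$$\psi_0(w+w^{-1})=\frac{wp(w)-w^{-1}p(w^{-1})}{w-w^{-1}},\qquad \psi_1(w+w^{-1})=-\frac{p(w^{-1})}{w^2-1}\quad(w>1),$$

and set $\psi_1(\xi)=1$ for $\xi<-2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one for $|\xi|\le2+\eta^2$ and zero for $|\xi|\ge2+2\eta^2$, with $|\chi^{(j)}|\le C_j\eta^{-2j}$. The transformation for industry $i$ is

$$h_i(y)=y\,\psi(y^2-a_i-a_i^{-1}),\qquad\psi=\chi\psi_0+(1-\chi)\psi_1.\tag{2.3}$$

For $0<\mu<1$, write $u_\mu(w)=\arccos\big(\frac{1-\mu^2}{1+\mu^2}\cdot\frac{1+w}{1-w}\big)$. We choose $(p,\eta)$ as follows.

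* If $\lambda=0$, take $\eta=1/2$ and $p(w)=\sin(\tau\sqrt w)/(\tau\sqrt w)$ with $\tau=(\log L)/8$.
* If $0<\lambda\le1$, take $\eta=1/(2+\log L)$, $\mu^2=\lambda^2(1-\eta)/(1+4\eta)$, $\tau=(\log L)/\pi$ and
$$p(w)=\frac{\cosh\{\tau u_\mu(w/(1+4\eta))\}}{\cosh\{\tau u_\mu(0)\}}.\tag{2.4}$$
* If $\lambda>1$, take $p\equiv1$ and a fixed $\eta$ with $1+2\eta<\lambda^2(1-\eta)$.

By Assumption 1.2 and the Hahn–Banach theorem, there are matrices $A_{ik}$, depending only on the regressors, with $\|A_{ik}\|_2\le K$ and $\langle A_{ik},X_{il}\rangle=n_i^{3/2}\mathbb I(k=l)$. Put $\mathcal A_i(B)=n_i^{-3/2}(\langle A_{ik},B\rangle)_{k\le d}$. Let $R(B)$ denote $B$ minus a best rank-$r$ approximation of $B$.

**Step 1.** For each industry, start from a minimizer $b$ of $\|Y_i-b\cdot X_i\|_*$. Apply the update $b\leftarrow b+\mathcal A_i(R(Y_i-b\cdot X_i))$ twice, and call the result $\widetilde\beta_i$. Set $U_i=Y_i-\widetilde\beta_i\cdot X_i$ and $\widetilde s_i=\|R(U_i)\|/\sqrt{n_i}$.

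**Step 2.** For a subspace $\mathcal F\subset\mathbb R^T$, define

$$\widehat\beta(\mathcal F)=\frac1L\sum_{i=1}^L\Big\{\widetilde\beta_i+\widetilde s_i\,\mathcal A_i\big(h_i(U_iM_{\mathcal F}/\widetilde s_i)\big)\Big\},\tag{2.5}$$

where the correction is zero if $\widetilde s_i=0$.

**Step 3.** Among subspaces of dimension at most $g$, let $\widehat{\mathcal F}$ minimize

$$\Delta(\mathcal F)=\max\big\{\|\widehat\beta(\mathcal F')-\widehat\beta(\mathcal F)\|:\ \mathcal F'\supseteq\mathcal F,\ \dim\mathcal F'\le\dim\mathcal F+g\big\}.$$

The estimator is $\widehat\beta=\widehat\beta(\widehat{\mathcal F})$.

Step 3 does not need to recover the global factors, which may be too weak to estimate. It finds a space such that removing further common directions barely changes the answer. We make no claim that this search is computationally efficient. It is absent when $g=0$.

### 2.4 On Adaptation and Inference

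The method of Lepski (1990) removes the need to know $\lambda$. Let $J=\lceil\log L\rceil$. For $0\le j\le J$, let $\widehat\beta^{(j)}$ be the estimator tuned to strength $j/J$, and put $r_j=(\log L)^{C_0+1}L^{-\alpha(j/J)}/T$. Let $\widehat\jmath$ be the largest $j$ such that $\|\widehat\beta^{(j)}-\widehat\beta^{(l)}\|\le2r_l$ for all $l\le j$.

**Corollary 2.1.** *Let Assumptions 1 and 2 hold for some unknown $\lambda\ge0$, and let $T\ge T_0$. With probability at least $1-C/\log L$,*

$$\|\widehat\beta^{(\widehat\jmath)}-\bar\beta\|\le C(\log L)^{C_0+1}L^{-\alpha(\lambda)}/T.$$

Above the threshold, standard inference is available. Define

$$\widehat\Omega=L^{-2}\sum_i\widetilde s_i^{\,2}n_i^{-4}\big(\langle A_{ik},A_{il}\rangle\big)_{k,l\le d}.$$

**Theorem 2.2.** *Let Assumptions 1 and 2 hold with $g=0$ and a fixed $\lambda>1$. Along any sequence of models with $T\to\infty$ and $L/T\to0$,*

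$$\widehat\beta-\bar\beta=\frac1L\sum_i\mathcal A_i(\mathcal E_i)+o_P\Big(\frac1{T\sqrt L}\Big),\qquad\widehat\Omega^{-1/2}(\widehat\beta-\bar\beta)\to_DN(0,I_d).$$

The leading term is the error that the same weights would produce if every $\Theta_i$ were observed. The numbers of factors do not have to be estimated.

## 3 Conclusion

Under our assumptions, the value of pooling heterogeneous industries is governed by the weakest industry-specific factor that the model allows. The gain rises from $\log L$ with no strength condition to $\sqrt L$ above the detection threshold, and its exponent in between is $(2/\pi)\arctan\lambda$.

The lower bounds apply to any error class that contains i.i.d. Gaussian errors. The upper bounds do not cover dependent errors, lagged outcomes as regressors or $L>T$. The exact power of $\log L$ for $0<\lambda\le1$ is also left open.

# Appendix

Appendix A.1 collects notation and standard tools. Appendix A.2 states the preliminary lemmas, and Appendix A.3 contains the proofs.

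## A.1 Notation and Outline of the Derivation

The lemmas concern one industry and one coordinate $k$ of the slope. We drop the index $i$, assume $T\ge T_0$ and write

$$A=A_k,\quad x_l=\frac{X_l}{\sqrt n},\quad S=\frac\Theta{\sigma\sqrt n},\quad Z=\frac{\mathcal E}{\sigma\sqrt n},\quad W=S+Z,\quad\delta=\frac{\beta-\widetilde\beta}\sigma,\quad s=\frac{\widetilde s}{\sigma\sqrt n}.$$

Then $\|x_l\|\le K\sqrt n$ and $\langle A_k,x_l\rangle=n\mathbb I(k=l)$. Subspaces $\mathcal F,\mathcal F'$ have dimension at most $2r$.

A *filter* is a smooth odd function with $f^{(j)}(y)=O(|y|^{-3-j})$ at infinity for every $j$. Put

$$|f|_m=\sum_{j\le m}\int(1+|y|)^j|f^{(j)}(y)|\,dy,\qquad\Phi_f(W)=\langle A,f(W)\rangle,\qquad J_{\mathcal F}(W)=\Phi_f(WM_{\mathcal F})-\Phi_f(W).$$

For nonreal $z$, let

$$\kappa=\frac{1+|z|}{|\operatorname{Im}z|},\qquad f_z(y)=\frac y{z^2-y^2},\qquad H(B)=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},\qquad G=G(W)=(z-H(W))^{-1}.$$

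Then $G^\top=G$, both $\|G\|_2$ and $\|zG\|_2$ are at most $\kappa$, and $G_{12}=f_z(W)$. Moreover,

$$\Phi_{f_z}=\tfrac12\operatorname{tr}\{H(A)G\},\qquad\nabla\Phi_{f_z}=(GH(A)G)_{12}=G_{11}AG_{22}+G_{12}A^\top G_{12}.\tag{A.1}$$

We use three standard facts.

**(F1) Concentration** (Vershynin, 2018, Theorems 4.4.5 and 5.2.2). If $F$ is $\Lambda$-Lipschitz in the Frobenius norm, then $F(Z)-\mathbb EF(Z)$ is sub-Gaussian with scale $C\Lambda/\sqrt n$. All moments of $\|Z\|_2$ are bounded, and $\Pr(\|Z\|_2>C_1)\le2e^{-n}$ for some $C_1=C_1(K)$.

**(F2) Helffer–Sjöstrand formula** (Davies, 1995, Section 2.2). For each $m\ge2$, a filter can be written as $f=\int f_z\,\Lambda_f(dz)$ for a complex measure with $\int\kappa^m|\Lambda_f|(dz)\le C_m|f|_{m+1}$.

**(F3) Comparison.** Let $Z$ have i.i.d. entries of mean zero and variance $1/n$, with $\mathbb E|\sqrt nZ_{11}|^5\le C$. Let $Z_0$ be an independent Gaussian counterpart and $Z_v=\sqrt vZ+\sqrt{1-v}Z_0$. Write $\partial_e$ for the derivative in the entry $e=(j,t)$. For $q\in\{3,4,5\}$,

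$$|\mathbb EF(Z)-\mathbb EF(Z_0)|\le C\sum_{l=3}^{q-1}n^{-l/2}\sup_{v\in[0,1]}\Big|\mathbb E\sum_e\partial_e^lF(Z_v)\Big|+Cn^{2-q/2}\max_e\sup|\partial_e^qF|.$$

This follows by differentiating $\mathbb EF(Z_v)$ in $v$ and applying the cumulant expansion of Lytova and Pastur (2009, Proposition 3.1). The second-order terms cancel.

Lemma A.1 treats Step 1. Lemmas A.2 and A.3 give the smoothness and the mean of $\Phi_f$. Lemma A.4 analyses the filter (2.3), and Lemma A.5 removes the effect of Step 1. These results yield the upper bounds. The lower bounds are proved independently.

## A.2 Preliminary Lemmas

Assumption 1 and $\operatorname{rank}S\le r$ are in force, and $m$ is a sufficiently large absolute integer.

**Lemma A.1.** *For every $q\ge1$, $\mathbb E\|\delta\|^q\le C_qn^{-q}$ and $\mathbb E|s-1|^q\le C_qn^{-q/2}$.*

**Lemma A.2.** *For every filter $f$ and all matrices $W,B$:*

1. *$\|\nabla\Phi_f(W)\|_2\le C|f|_m$ and $\|\nabla\Phi_f(W+B)-\nabla\Phi_f(W)\|\le C|f|_m\|B\|$.*
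2. *If $\operatorname{rank}B\le2r$, then $\|\nabla\Phi_f(W+B)-\nabla\Phi_f(W)\|\le C|f|_m$. Also $|J_{\mathcal F}(W)|+\|\nabla J_{\mathcal F}(W)\|\le C|f|_m$.*
3. *Let $W=S+Z$ with $\|Z\|_2\le C_1$ and $S=SP$ for an orthogonal projection $P$. If $\|P_{\mathcal F}P\|_2\le1/2$ and $\|P_{\mathcal F'}P\|_2\le1/2$, then*
$$\|\nabla J_{\mathcal F}(W)-\nabla J_{\mathcal F'}(W)\|\le C|f|_m\|P_{\mathcal F}-P_{\mathcal F'}\|_2.$$

**Lemma A.3.** *For every filter $f$, we have $\sup|Q_f|\le C|f|_m$, and:*

1. *$|\mathbb E\Phi_f(WM_{\mathcal F})-\langle A,Q_f(SM_{\mathcal F})\rangle|\le C|f|_m/\sqrt n$.*
2. *$|\mathbb E\langle\nabla\Phi_f(W),x_l\rangle-q_f(0)\langle A,x_l\rangle|\le C|f|_m\sqrt n$.*

**Lemma A.4.** *The function $h$ in (2.3) is a filter with $q_h(0)=1$. For $\theta\ge0$,*

$$|Q_h(\theta)|\le\theta|p(\theta^2)|\,\mathbb I(\theta^2\le1+2\eta),\qquad|h|_{m+2}\le V:=C\eta^{-C_0}\sup|p|.$$

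**Lemma A.5.** *Let $h_s(y)=sh(y/s)$, with $h_0=0$. Then*

$$\mathbb E\sup_{\mathcal F}\big|\Phi_{h_s}((W+\delta\cdot x)M_{\mathcal F})-n\delta_k-\Phi_h(WM_{\mathcal F})\big|^2\le CV^2/n.$$

## A.3 Proofs

**Proof of Lemma A.1.** Let $\delta^{(0)},\delta^{(1)}$ and $\delta^{(2)}=\delta$ be the normalized errors of the three iterates, and put $B=\delta^{(0)}\cdot x$. Mirsky's inequality for singular values gives

$$\|S+B\|_*\ge\|S\|_*+\|B\|_*-2r\|B\|_2.$$

By minimality, $\|S+B\|_*\le\|S\|_*+2\|Z\|_*$. Assumption 1.2 then yields $(n/K-C\sqrt n)\|\delta^{(0)}\|\le Cn\|Z\|_2$, so $\|\delta^{(0)}\|\le C\|Z\|_2$.

Let $\widehat S$ be the rank-$r$ approximation of $W+\delta^{(j)}\cdot x$. Then $\widehat S-S$ has rank at most $2r$ and spectral norm at most $2\|Z+\delta^{(j)}\cdot x\|_2$. The update gives $\delta_l^{(j+1)}=-n^{-1}\langle A_l,S-\widehat S+Z\rangle$.

Put $\zeta=\|Z\|_2+\sum_l|\langle A_l,Z\rangle|$, whose moments are bounded by (F1). We obtain

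$$\|\delta^{(j+1)}\|\le C\zeta/n+C\|\delta^{(j)}\|/\sqrt n,$$

and two iterations give $\|\delta\|\le C\zeta/n$. Finally, $\big|s\sqrt n-\|Z\|\big|\le C\zeta$. The moments of $\|Z\|-\sqrt n$ are bounded, by (F1) and $\mathbb E\|Z\|^2=n$. ∎

Lemmas A.2 and A.3 bound quantities that are linear in $f$. By (F2), it suffices to prove them for $f=f_z$, with $|f|_m$ replaced by an absolute power of $\kappa$. By conjugation we may take $\operatorname{Im}z>0$. In these two proofs, $\lesssim$ and $O(\cdot)$ hide a constant times such a power.

**Proof of Lemma A.2.** (1) This follows from (A.1) and the identity

$$G(W+B)-G(W)=G(W+B)H(B)G(W).\tag{A.2}$$

(2) If $B$ has bounded rank, then (A.2) has bounded rank and spectral norm at most $2\kappa$. Its nuclear norm is therefore $O(1)$. By (A.1), both $\Phi_{f_z}$ and its gradient change by $O(1)$. Apply this with $B=-WP_{\mathcal F}$, and note that

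$$\nabla J_{\mathcal F}(W)=\{\nabla\Phi_f(WM_{\mathcal F})-\nabla\Phi_f(W)\}M_{\mathcal F}-\nabla\Phi_f(W)P_{\mathcal F}.$$

(3) Write $M=M_{\mathcal F}$, $M'=M_{\mathcal F'}$, $G=G(WM)$ and $G'=G(WM')$. Since $GH(WM)=zG-I$, the matrix $G\binom{WM}0$ has spectral norm $O(1)$. So does $G\binom{SM}0$, because $\|Z\|_2\le C_1$.

Now $S=SMP(I-PP_{\mathcal F}P)^{-1}$ and $\|PP_{\mathcal F}P\|_2\le1/4$. Hence $\|G\binom W0\|_2\lesssim1$, and the same holds for $G'$. By (A.2) with $B=W(M-M')$, the difference $G-G'$ has bounded rank and spectral norm $O(\|M-M'\|_2)$. The same is then true of

$$\nabla J_{\mathcal F}-\nabla J_{\mathcal F'}=(GH(A)G)_{12}M-(G'H(A)G')_{12}M'.\qquad∎$$

**Proof of Lemma A.3.**

*Step 1: the deterministic terms.* Let $\zeta=z^2-a-a^{-1}$. Since $|z^2-y^2|\ge(\operatorname{Im}z)^2$ for real $y$, the distance from $\zeta$ to $[-2,2]$ is at least $\kappa^{-2}$. Let $D$ solve $D+D^{-1}=\zeta$ with $|D|<1$. That distance is at most $2(|D|^{-1}-1)$, so $1-|D|\ge\kappa^{-2}/3$.

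The semicircle law satisfies $\int(\zeta-\xi)^{-1}\nu_0(d\xi)=D$. Partial fractions then give

$$q_{f_z}(w)=\int\frac{\nu_w(d\xi)}{\zeta-\xi}=\frac D{1-wD}.$$

The left side has modulus at most $(\operatorname{Im}z)^{-2}$, and $|D|^{-1}\le C(1+|z|)^2$. Thus $|1-wD|\ge c\kappa^{-2}$, which implies

$$|1-wD|\ge c\kappa^{-2}\max(1,w|D|)\qquad\text{for all }w\ge0.\tag{A.3}$$

In particular, $\sup|Q_{f_z}|\lesssim1$.

*Step 2: Gaussian errors.* Rotate the columns so that $M_{\mathcal F}$ is a coordinate projection, and delete the at most $2r$ zero columns. Write $S'$ for what remains of $SM_{\mathcal F}$. Define

$$g_1=\frac{\mathbb E\operatorname{tr}G_{11}}N,\quad g_2=\frac{\mathbb E\operatorname{tr}G_{22}}T,\quad m_1=\frac1{z-g_2/a},\quad m_2=\frac1{z-ag_1},\quad\widehat D=m_1m_2.$$

Gaussian integration by parts gives

$$\mathbb E[H(Z)G]=\frac1n\,\mathbb E\left[\begin{pmatrix}(\operatorname{tr}G_{22})I&G_{12}\\G_{21}&(\operatorname{tr}G_{11})I\end{pmatrix}G\right].$$

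Both traces have variance $O(1)$ by (F1). Hence, in spectral norm,

$$\mathbb EG=\{\operatorname{diag}(m_1^{-1}I,m_2^{-1}I)-H(S')\}^{-1}+O(1/n).\tag{A.4}$$

The inverse has norm at most $\kappa$, because $g_1$ and $g_2$ have negative imaginary parts. It differs from $\operatorname{diag}(m_1I,m_2I)$ by a matrix of rank at most $2r$. Taking block traces gives $g_j=m_j+O(1/n)$. Therefore

$$zm_1=1+\widehat D/a+O(1/n),\qquad zm_2=1+a\widehat D+O(1/n).$$

Multiplying these equations yields $(\widehat D-D)(\widehat D-D^{-1})=O(1/n)$.

We may assume that $n$ exceeds a large constant times a fixed power of $\kappa$, since otherwise the $O(1/n)$ bounds in (A.5) below are trivial. Then

$$|\operatorname{Im}m_1|=|m_1|^2(\operatorname{Im}z+|\operatorname{Im}g_2|/a)\ge|m_1|^2|\operatorname{Im}m_2|/a,$$

and similarly $|\operatorname{Im}m_2|\ge a|m_2|^2|\operatorname{Im}m_1|$. Thus $|\widehat D|\le1$, and so $|\widehat D-D|\lesssim|D|/n$.

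The upper right block of the inverse in (A.4) is obtained by applying $\theta\mapsto\theta\widehat D/(1-\theta^2\widehat D)$ to $S'$. By (A.3),

$$\|\mathbb EG_{12}-Q_{f_z}(S')\|_2\lesssim1/n,\qquad|g_1g_2-D|\lesssim1/n.\tag{A.5}$$

Left multiplication by the reflection that fixes the column space of $S'$ preserves the law of $S'+Z$. So the columns of $\mathbb EG_{12}$ lie in that space, and the matrix in (A.5) has rank at most $r$. Its nuclear norm is therefore $O(1/n)$, which proves (1) for Gaussian errors.

For (2), Lemma A.2(2) allows us to take $S=0$, for any error law. The Gaussian law is invariant under permutations and sign changes of rows and columns. By (A.1) and (A.5),

$$\mathbb E\nabla\Phi_{f_z}(Z)=\frac{\mathbb E\{\operatorname{tr}G_{11}\operatorname{tr}G_{22}+\operatorname{tr}(G_{12}G_{21})\}}{NT}\,A=\{D+O(1/n)\}A.$$

Since $q_{f_z}(0)=D$, this proves (2) for Gaussian errors.

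*Step 3: general errors.* For a square matrix $B$ of order $N+T$ and $e=(j,t)$, let $[B]_e$ be the largest modulus of the four entries with indices in $\{j,N+t\}$. Then

$$\sum_e[B]_e\le C\min(n\|B\|_*,\ n^{3/2}\|B\|).\tag{A.6}$$

For (1), let $F(Z)=\Phi_{f_z}((S+Z)M_{\mathcal F})$ and $\Pi=\operatorname{diag}(I,M_{\mathcal F})$. Let $H_e$ have ones at $(j,N+t)$ and $(N+t,j)$ and zeros elsewhere. Then

$$\partial_e^lF=\tfrac{l!}2\operatorname{tr}(B_1H_eB_2H_e\cdots B_lH_e),\qquad B_1=\Pi GH(A)G\Pi,\quad B_2=\dots=B_l=\Pi G\Pi.$$

Apply (F3) with $q=5$. The remainder is $O(n^{-1/2})$.

For $l=3$, the trace is a sum of products of three entries, in which each of the indices $j$ and $N+t$ occurs three times. There are two cases.

* All three entries are off-diagonal. The sum over $e$ is $O(n)$ by the Cauchy–Schwarz inequality.
* There is one $(j,j)$ entry, one $(N+t,N+t)$ entry and one off-diagonal entry. The sum over $e$ is a bilinear form of a matrix of spectral norm $O(1)$ in two vectors of length $O(\sqrt n)$, so it is again $O(n)$.

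The third-order term in (F3) is thus $O(n^{-1/2})$.

For $l=4$, put $F_4(S,Z)=n^{-2}\sum_e\partial_e^4F$. Replacing $S$ by zero changes each $B_j$ by a matrix of nuclear norm $O(1)$. The first three derivatives of $B_j$ in any one entry also have nuclear norm $O(1)$. By (A.6),

$$|F_4(S,Z)-F_4(0,Z)|\lesssim1/n,\qquad|\partial_e^3F_4(0,Z)|\lesssim1/n.$$

The function $F_4(0,\cdot)$ is odd, so its Gaussian mean is zero. Applying (F3) to $F_4(0,\cdot)$, with $q=3$ and $Z_v$ in place of $Z$, gives $|\mathbb EF_4(S,Z_v)|\lesssim n^{-1/2}$. This proves (1).

For (2), let $F(Z)=\frac12\operatorname{tr}\{H(A)GH(x_l)G\}$. Each derivative of $F$ in the entry $e$ is a sum of products of matrix entries with indices in $\{j,N+t\}$. Exactly one matrix in each product contains $H(x_l)$, and its Frobenius norm is $O(\sqrt n)$. The others have spectral norm $O(1)$. Hence $|\partial_e^4F|\lesssim\sqrt n$, and (A.6) gives $\sum_e|\partial_e^3F|\lesssim n^2$. By (F3) with $q=4$, the mean of $F$ differs from its Gaussian value by $O(\sqrt n)$. ∎

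**Proof of Lemma A.4.** Write $p(w)=\sum_jp_jw^j$. Then $\psi_0=\sum_jp_j\mathcal U_j$, where

$$\mathcal U_j(w+w^{-1})=\frac{w^{j+1}-w^{-j-1}}{w-w^{-1}}.$$

These Chebyshev polynomials are orthonormal for $\nu_0$, and $\sum_jw^j\mathcal U_j(\xi)=(1-w\xi+w^2)^{-1}$. Hence $q_h(w)=p(w)$ for $0\le w<1$, and also at $w=1$ by continuity.

For $w>1$, the continuous part of $\nu_w$ contributes $w^{-2}p(w^{-1})$. The point mass contributes $\chi(w+w^{-1})p(w)-w^{-2}p(w^{-1})$. So $q_h(w)=\chi(w+w^{-1})p(w)$, which vanishes for $w\ge1+2\eta$.

Let $B=\sup|p|$. We have $|p_j|\le B(1+4\eta)^{-j}$, and $|\mathcal U_j(w+w^{-1})|\le(j+1)|w|^j$ for $|w|\ge1$. Thus $|\psi_0|\le CB\eta^{-2}$ on the ellipse $\{w+w^{-1}:1\le|w|\le1+3\eta\}$, which contains a $c\eta^2$-neighbourhood of the support of $\chi$.

For $\xi\ge2+\eta^2$, the function $\psi_1$ extends holomorphically to the disc of radius $(\xi-2)/2$ about $\xi$, and it is bounded there by $CB\eta^{-2}\xi^{-2}$. Cauchy's estimates now give

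$$|h^{(j)}(y)|\le C_jB\eta^{-2-2j}(1+|y|)^{-3-j}.$$

The bound on $|h|_{m+2}$ follows with $C_0=2m+6$. ∎

**Proof of Lemma A.5.** The expression inside the supremum is always at most $CnV(1+s+\|\delta\|)$. By Lemma A.1, the probability of $|s-1|>1/2$ is smaller than any fixed power of $1/n$, so this event is negligible.

For $v\in[1/2,2]$, the filters $h_v$, $\partial_vh_v$ and $\partial_v^2h_v$ have $|\cdot|_m$ at most $CV$. Hence $|h_s-h|_m\le CV|s-1|$ when $|s-1|\le1/2$. By Lemma A.2(2), replacing $\mathcal F$ by $\{0\}$ changes the expression by at most $CV(|s-1|+\sqrt n\|\delta\|)$.

For $\mathcal F=\{0\}$, Lemma A.2(1) shows that the expression equals

$$\{\Phi_{h_s}(W)-\Phi_h(W)\}+\sum_l\delta_l\{\langle\nabla\Phi_h(W),x_l\rangle-n\mathbb I(k=l)\},$$

up to an error of at most $CVn(\|\delta\|^2+|s-1|\|\delta\|)$.

By (F1), Lemma A.2(1) and Lemma A.3, each brace in the sum has $L^4$ norm at most $CV\sqrt n$. The same results show that $\Phi_f(W)$ has $L^4$ norm at most $C|f|_m$ for every filter $f$. The first brace is bounded by

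$$|s-1|\Big\{\big|\Phi_{\partial_vh_v|_{v=1}}(W)\big|+\int_{1/2}^2\big|\Phi_{\partial_v^2h_v}(W)\big|\,dv\Big\}.$$

Hölder's inequality and Lemma A.1 bound every term by $CV/\sqrt n$ in $L^2$. ∎

**Proof of Theorem 2.1, upper bounds.** Let $\mathbb F$ be the set of subspaces that contain $\mathcal F^G$ and have dimension at most $2g$. Put $\Delta^*=\sup_{\mathcal F\in\mathbb F}\|\widehat\beta(\mathcal F)-\bar\beta\|$. Comparison with $\widehat\beta(\widehat{\mathcal F}+\mathcal F^G)$ gives

$$\|\widehat\beta-\bar\beta\|\le\Delta(\widehat{\mathcal F})+\Delta^*\le\Delta(\mathcal F^G)+\Delta^*\le3\Delta^*.$$

Fix a coordinate $k$, and write $\Phi_i$ for $\Phi_{h_i}$ in industry $i$. Let $W_i^\circ=S_iM_{\mathcal F^G}+Z_i$, so that $W_iM_{\mathcal F}=W_i^\circ M_{\mathcal F}$ for $\mathcal F\in\mathbb F$. By (2.5) and Lemma A.5,

$$\widehat\beta_k(\mathcal F)-\bar\beta_k=\frac1L\sum_i\frac{\sigma_i}{n_i}\Phi_i(W_i^\circ M_{\mathcal F})+\operatorname{rem}(\mathcal F),\tag{A.7}$$

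where $\sup_{\mathbb F}|\operatorname{rem}|$ has $L^2$ norm at most $CVT^{-3/2}$. Put $o_i(\mathcal F)=\|P_{\mathcal F}P_i\|_2$. For $\dim\mathcal F\le2g$, Assumption 2.2 gives

$$\sum_io_i(\mathcal F)^2\le\operatorname{tr}\Big(P_{\mathcal F}\sum_iP_i\Big)\le2gK\sqrt L.\tag{A.8}$$

*Step 1: fluctuations.* Write $\Phi_i(W_i^\circ M_{\mathcal F})=\Phi_i(W_i^\circ)+J_{i,\mathcal F}(W_i^\circ)$. The first terms are independent across $i$, with variances at most $CV^2$.

For the second terms, let $\bar Z_i$ be the Frobenius projection of $Z_i$ onto the convex set $\{\|Z\|_2\le C_1\}$. Let $\omega$ equal one on $[0,1/4]$, vanish on $[1/2,\infty)$ and be linear in between. Set

$$\bar J_i(\mathcal F)=\omega(o_i(\mathcal F))\,J_{i,\mathcal F}(S_iM_{\mathcal F^G}+\bar Z_i).$$

By Lemma A.2(2) and (A.8), uniformly in $\mathcal F$,

$$\sum_i|J_{i,\mathcal F}(W_i^\circ)-\bar J_i(\mathcal F)|\le CV\big(\sqrt L+\#\{i:\bar Z_i\ne Z_i\}\big).$$

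The count has bounded $L^2$ norm by (F1).

As a function of $Z_i$, the difference $\bar J_i(\mathcal F)-\bar J_i(\mathcal F')$ is Lipschitz with constant $CV\|P_{\mathcal F}-P_{\mathcal F'}\|_2$. If both weights $\omega$ are positive, this follows from parts (2) and (3) of Lemma A.2. If one vanishes, the other is at most $4\|P_{\mathcal F}-P_{\mathcal F'}\|_2$, and part (2) suffices.

By Gaussian concentration applied to all industries jointly, the process

$$\Xi(\mathcal F)=\sum_i\frac{T\sigma_i}{n_i}\{\bar J_i(\mathcal F)-\mathbb E\bar J_i(\mathcal F)\}$$

has sub-Gaussian increments of scale $CV\sqrt{L/T}\,\|P_{\mathcal F}-P_{\mathcal F'}\|_2$. It vanishes at $\mathcal F=\{0\}$. The projections of rank at most $2g$ can be covered by $(C/\epsilon)^{CT}$ balls of radius $\epsilon$. Dudley's inequality in its tail form (Vershynin, 2018, Theorem 8.1.6) therefore gives $\mathbb E\sup|\Xi|^2\le CV^2L$.

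Combining these bounds with Lemma A.3(1) and $L\le T$, we obtain

$$\{\mathbb E(\Delta^*)^2\}^{1/2}\le\frac CT\Big\{\frac V{\sqrt L}+\sup_{\mathcal F\in\mathbb F}\frac1L\sum_i\|Q_{h_i}(S_iM_{\mathcal F})\|_2\Big\}.\tag{A.9}$$

*Step 2: the three choices of $p$.* Call industry $i$ *regular* for $\mathcal F\in\mathbb F$ if $o_i(\mathcal F)^2\le\eta$. For such an industry,

$$(1-\eta)S_iM_{\mathcal F^G}S_i^\top\preceq S_iM_{\mathcal F}S_i^\top\preceq S_iM_{\mathcal F^G}S_i^\top.$$

So every nonzero singular value $\theta$ of $S_iM_{\mathcal F}$ satisfies $\theta^2\ge\lambda^2(1-\eta)$. By (A.8), the fraction of industries that are not regular is at most $C/(\eta\sqrt L)$.

If $\lambda=0$, Lemma A.4 gives $|Q_h|\le8/\log L$ and $V\le CL^{1/4}$. Then (A.9) proves (1).

If $\lambda>1$, then $V\le C$ and $|Q_h|\le2$, and regular industries contribute zero to the sum in (A.9). This proves (3).

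Now let $0<\lambda\le1$. The argument of the arccosine in $u_\mu$ maps the unit disc to the right half-plane, and it maps $[\mu^2,1)$ to $[1,\infty)$. Across that segment $u_\mu$ is purely imaginary and changes sign. Hence $\cosh(\tau u_\mu)$ is holomorphic on the whole disc, and it has the following properties.

* Its modulus is at most $e^{\tau\pi/2}=\sqrt L$ on the disc.
* Its modulus is at most one on $[\mu^2,1)$.
* It decreases on $[0,\mu^2]$ from the value $\cosh(2\tau\arctan\mu)\ge L^{\alpha(\mu)}/2$ to one.

Since $\lambda-\mu\le5\eta$, we have $L^{\alpha(\mu)}\ge cL^{\alpha(\lambda)}$. By (2.4) and Lemma A.4,

$$V\le C(\log L)^{C_0}L^{1/2-\alpha(\lambda)},\qquad|Q_h|\le2,\qquad|Q_h(\theta)|\le CL^{-\alpha(\lambda)}\ \text{ if }\theta^2\ge\lambda^2(1-\eta).$$

Substitution in (A.9) proves (2). ∎

**Proof of Theorem 2.1, lower bounds.** Fix a design as in the statement. Such designs exist: let the $X_{ik}$ be $K\sqrt{n_i}$ times diagonal zero-one matrices with disjoint supports of size $\lfloor(N_i\wedge T)/d\rfloor$. Take $N(0,1)$ errors and $\mathcal F^G=\{0\}$, and let only the first slope be nonzero. Let $\mathcal R$ be the maximal root mean squared error of an arbitrary estimator over the submodel in the statement.

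With $\Theta_i=0$, the two-point comparison of $\beta_{i1}=0$ and $\beta_{i1}=c/(n_i\sqrt L)$ gives

$$\mathcal R\ge c/(T\sqrt L).\tag{A.10}$$

It remains to show that $\mathcal R\ge cL^{-\alpha(\lambda)}/(T\log L)$ for $0\le\lambda\le1$. In this proof, put

$$\lambda_1=\lambda\vee\frac1{\log L},\qquad\rho^2=\frac1{\lambda_1\log L}\le1,\qquad b=(1+2\rho^2)^{-1/2},\qquad\mu=\frac{\lambda_1}b\le\lambda+\frac2{\log L}.$$

If $\mu\ge1$, then $L^{-\alpha(\lambda)}\le CL^{-1/2}$ and (A.10) suffices. So assume $\mu<1$.

*Step 1: a factor that offsets the slope on average.* Fix an industry and let $B=\rho X_1/(K\sqrt n)$, whose singular values satisfy $c_j\le\rho$. In complete singular bases of $B$, let $u\in\mathbb R^N$ and $v\in\mathbb R^T$ have symmetric $\pm1$ coordinates with $\mathbb Eu_jv_j=c_j$, independently across $j$. Then $\mathbb Euv^\top=B$. For $|\theta|\le b$, set

$$\Theta=\theta n^{-1/2}uv^\top,\qquad\beta_1=-\theta\rho/(Kn).$$

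The singular value of $\Theta$ is $|\theta|\sqrt n$, and $\beta_1X_1+\Theta=\theta n^{-1/2}(uv^\top-B)$.

Let $\ell_\theta$ be the density of $Y$, averaged over $(u,v)$, relative to the pure noise law $P_\circ$. With an independent copy $(u',v')$, the Gaussian likelihood gives

$$\int\ell_\theta\ell_{\theta'}\,dP_\circ=\mathbb Ee^{\theta\theta'\Upsilon},\qquad\Upsilon=\frac1n\langle uv^\top-B,\ u'v'^\top-B\rangle,\qquad\mathbb E\Upsilon=0.\tag{A.11}$$

Put $\xi_1=u^\top u'/\sqrt N$ and $\xi_2=v^\top v'/\sqrt T$. Then $|\Upsilon|\le(\xi_1^2+\xi_2^2)/2+3$. The pair $(u_ju_j',v_jv_j')$ has moment generating function

$$\cosh t_1\cosh t_2+c_j^2\sinh t_1\sinh t_2\le\exp\{(t_1^2+t_2^2)/2+\rho^2|t_1t_2|\}.$$

There are at most $n$ such pairs, and the remaining coordinates are independent signs. Hence

$$\mathbb Ee^{t_1\xi_1+t_2\xi_2}\le\exp\{(1+\rho^2)(t_1^2+t_2^2)/2\}.$$

Integrating over $(t_1,t_2)\sim N(0,b^2I_2)$ yields

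$$\mathbb Ee^{b^2|\Upsilon|}\le\frac{e^3}{1-b^2(1+\rho^2)}\le\frac{3e^3}{\rho^2}.\tag{A.12}$$

*Step 2: an extremal problem.* Let $\epsilon=c_1\rho/\sqrt L$ for a small constant $c_1\le1$. Let $\mathcal P$ be the span of $x^3,x^5,\dots$, and let $\|f\|_1$ be the sum of the absolute coefficients of $f\in\mathcal P$. On $C[\mu,1]$, define the seminorm

$$\mathcal N(\varphi)=\inf_{f\in\mathcal P}\{\|\varphi-f\|_\infty+\epsilon\|f\|_1\}.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\varpi$ on $[\mu,1]$, of total variation at most one, with

$$\int x\,d\varpi=\mathcal N(x),\qquad\Big|\int x^j\,d\varpi\Big|\le\epsilon\quad(j=3,5,\dots).\tag{A.13}$$

To bound $\mathcal N(x)$ from below, take $f\in\mathcal P$ and put $t=\|x-f\|_\infty+\epsilon\|f\|_1+\epsilon$. The polynomial $p(w)=1-f(\sqrt w)/\sqrt w$ has $p(0)=1$. It satisfies $|p|\le t/\mu$ on $[\mu^2,1]$ and $|p|\le t/\epsilon$ on the closed unit disc.

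The function $(2/\pi)\operatorname{Re}u_\mu$ is bounded and harmonic on the disc slit along $[\mu^2,1]$. Apart from the point $1$, its boundary values are one on the circle and zero on the slit. Its value at the origin is $2\alpha(\mu)$. The maximum principle for $\log|p|$ (the two-constants theorem; Ransford, 1995) gives

$$1\le(t/\epsilon)^{2\alpha(\mu)}(t/\mu)^{1-2\alpha(\mu)}.$$

Thus $t\ge\mu\epsilon^{2\alpha(\mu)}\ge c_1\lambda_1\rho L^{-\alpha(\mu)}$. Taking the infimum over $f$ and using $\mu\le\lambda+2/\log L$, we get

$$\rho\{\mathcal N(x)+\epsilon\}\ge cL^{-\alpha(\lambda)}/\log L.\tag{A.14}$$

*Step 3: two priors.* Define a law $\pi_1$ for $\theta$ as follows. Transport $\varpi_+/2$ by $x\mapsto bx$ and $\varpi_-/2$ by $x\mapsto-bx$, and put the remaining mass at zero. Let $\pi_0$ be the reflection of $\pi_1$.

Both laws have mass at least $1/2$ at zero, and elsewhere $\lambda\le|\theta|\le b$. Their even moments agree. Their moments of odd order $j$ differ by $b^j\int x^j\,d\varpi$.

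Let $\mathbb P_0$ and $\mathbb P_1$ be the resulting laws of $Y$ in one industry. Since $d\mathbb P_0/dP_\circ\ge1/2$, (A.11)–(A.13) give

$$\chi^2(\mathbb P_1\|\mathbb P_0)\le2\sum_{j=3,5,\dots}\frac{\mathbb E\Upsilon^j}{j!}\,b^{2j}\Big(\int x^j\,d\varpi\Big)^2\le\frac{6e^3c_1^2}L.$$

The term $j=1$ is absent because $\mathbb E\Upsilon=0$. Draw the industries independently. For small $c_1$, the two laws of the full data are then within $1/10$ in total variation.

Under the two priors, the means of $\bar\beta_1$ differ by at least $c\rho\mathcal N(x)/T$, and its standard deviations are at most $C/(T\sqrt L)$. Assumption 2.1 always holds. Also $\sum_iP_i\preceq\sum_iv_iv_i^\top/T$, where $v_i$ is now the vector drawn for industry $i$, and

$$\mathbb E\Big\|\sum_iv_iv_i^\top/T\Big\|^2=L+L(L-1)/T\le2L.$$

So Assumption 2.2 fails with probability at most $2/K^2\le1/50$.

By Chebyshev's inequality, under either prior the first coordinate of the estimator lies within $10\mathcal R+C/(T\sqrt L)$ of the prior mean with probability at least $0.96$. These two intervals must intersect, since the total variation distance is at most $1/10$. Together with (A.10), this gives $\rho\{\mathcal N(x)+\epsilon\}/T\le C\mathcal R$. The result now follows from (A.14). ∎

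**Proof of Corollary 2.1.** Let $j^*$ be the largest $j\le J$ with $j/J\le\lambda$. Assumption 2 holds at strength $j/J$ for every $j\le j^*$. By Theorem 2.1, Chebyshev's inequality and a union bound, with probability at least $1-C/\log L$ we have $\|\widehat\beta^{(j)}-\bar\beta\|\le r_j$ for all $j\le j^*$.

Since $r_j$ is decreasing, $\widehat\jmath\ge j^*$ on this event. Hence $\|\widehat\beta^{(\widehat\jmath)}-\bar\beta\|\le3r_{j^*}$. Finally, $\alpha(j^*/J)\ge\alpha(\lambda)-1/\log L$. ∎

**Proof of Theorem 2.2.** Here $V\le C$ and $Q_h(S)=0$. By Lemma A.3, the variable $\Phi_h(W)-\langle A,Z\rangle$ has mean at most $Cn^{-1/2}$ in absolute value.

Since $p\equiv1$, we have $h(y)=y$ for $y^2\le a+a^{-1}+2+\eta^2$. Thus $\nabla\Phi_h(Z)=A$ outside the event $\mathcal B=\{\|Z\|_2^2\ge a+a^{-1}+2+\eta^2\}$. The Gaussian Poincaré inequality and Lemma A.2 give

$$\operatorname{Var}\{\Phi_h(W)-\langle A,Z\rangle\}\le\frac{K^2}n\,\mathbb E\|\nabla\Phi_h(W)-A\|^2\le\frac Cn+C\Pr(\mathcal B).$$

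By the eigenvalue rigidity theorem of Bloemendal et al. (2014), $\|Z\|_2^2-(a+a^{-1}+2)\to0$ in probability, uniformly over standardized entry laws with uniformly bounded moments of each order. Hence $\Pr(\mathcal B)\to0$ uniformly over industries.

Substitute these bounds in (A.7), and use independence across industries and $L/T\to0$. This gives the stated expansion, because $(\sigma/n)\langle A_k,Z\rangle$ is the $k$th coordinate of $\mathcal A(\mathcal E)$.

For a unit vector $b\in\mathbb R^d$, we have $\langle b\cdot A,b\cdot x\rangle=n$, so $cn\le\|b\cdot A\|^2\le Cn$. The covariance matrix $\Omega$ of the leading term therefore has all eigenvalues of order $1/(LT^2)$. The entries of $b\cdot A$ are bounded, so Lyapunov's central limit theorem applies. Lemma A.1 gives $LT^2(\widehat\Omega-\Omega)\to_P0$, which completes the proof. ∎
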